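\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\PG}{\operatorname{PG}}
\newcommand{\AG}{\operatorname{AG}}

\title{Linear subcodes of bounded codimension\\
in almost affine codes of linear distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix a prime power $q$ and $\delta>0$. We prove that every almost affine code of length $n$ and minimum distance at least $\delta n$ on $q$ symbols splits into subcodes of bounded codimension, each equivalent to a linear code. If instead the dual distance is at least $\delta n$, the code has bounded codimension in an almost affine code whose matroid is representable over $\F_q$. The bounds depend only on $q$ and $\delta$. Hence almost affine codes on $q$ symbols have the same asymptotic rate function as linear codes. On the two-party wire-tap channel of type II, every almost affine scheme on $q$ symbols that resists $\delta n$ taps is matched by a linear scheme whose message is shorter by a bounded number of symbols.
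\end{abstract}

\section{Introduction}

In~\cite{OW}, Ozarow and Wyner use the cosets of a linear code to hide a message from an intruder who reads some of the transmitted symbols. Wei~\cite{W} expresses what this intruder learns in terms of generalized Hamming weights. The two-party variant, in which the intruder also holds part of the message, is treated in~\cite{LMVC}.

In~\cite{JV1} and~\cite{JV2}, Johnsen and Verdure carry these schemes over to the almost affine codes of Simonis and Ashikhmin~\cite{SA}. They describe the leakage by a demi-matroid, namely the difference between the rank functions of an overcode and of the code. This raises the question of how much is gained by passing to the larger class of codes.

The known answers concern very small alphabets. On two or three symbols, every almost affine code is affine~\cite{SA}. Kalantari and Khazaei~\cite{KK4,KK5} show that on $q=4$ or $q=5$ symbols its matroid is representable over $\F_q$. Abbe and Spirkl~\cite{AS} leave the same statement open for general primes. For $q=9$ it is false: the code used as an example in~\cite{JV2} has the non-Pappus matroid.

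In the present paper, we answer the question for every prime power $q$, when the minimum distance or the dual distance is at least $\delta n$. Here $n$ is the length and $\delta>0$ is fixed. We show that the non-linearity of such a code is confined to a bounded number $K=K(q,\delta)$ of dimensions, however long the code is. If the minimum distance is at least $\delta n$, the code is a disjoint union of subcodes of codimension at most $K$, and each of them becomes linear after permuting the symbols in each coordinate (Theorem~\ref{primal}). If the dual distance is at least $\delta n$, the code has codimension at most $K$ in a code which is linear apart from quasigroups applied to disjoint sets of coordinates (Theorem~\ref{dual}). No group structure on the alphabet is assumed.

It follows that every upper bound on the asymptotic rate of linear codes over $\F_q$ holds for almost affine codes on $q$ symbols. It also follows that, for a scheme of~\cite{JV2} with dual distance at least $\delta n$, a single linear scheme with at most $K$ fewer message symbols leaks no more, whatever the intruder knows and taps (Theorem~\ref{wiretap}). For $q=9$ we show that $K$ must tend to infinity as $\delta$ tends to $0$, so the hypothesis of linear distance cannot be dropped. Our proof gives no explicit value for $K$.

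The closest structural results that we know are about matroids. Geelen, Gerards and Whittle~\cite{GGW} announce a structure theorem for highly connected matroids represented over a finite field, and conjecture extensions to other matroids. Nelson and van Zwam~\cite{NZ} deduce from it that asymptotically good linear codes have large projective geometries as minors. Geelen and Nelson~\cite{GN2} treat matroids which are spanned by a projective geometry. We do not use the announced theorem, but we borrow several ideas. The link between girth and growth rates in Lemma~\ref{growth} is due to Davies et al.~\cite{DHKMU}. Lemmas~\ref{link} and~\ref{clean} adapt arguments from~\cite{GN1}, and a reduction to high connectivity like ours occurs in~\cite{NZ}. Lemmas~\ref{sum} and~\ref{pg} are versions of the classical coordinatization argument, which Mat\'u\v{s}~\cite{Ma} brought to almost affine codes.

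The paper is organized as follows. Section~\ref{prel} fixes notation and lists the results that we quote.

In Section~\ref{flags}, we study long flags of shortened subcodes through their matroids. We show that some layer of such a flag lies in a projective geometry. From this we obtain an almost complete family of cocircuits, any few of which fit together inside projective geometries (Proposition~\ref{family}).

In Section~\ref{geom}, we determine the codes of projective geometries and of their duals. In Section~\ref{main}, we glue these local descriptions together and prove Theorems~\ref{primal} and~\ref{dual}. Section~\ref{tap} contains the application to the wire-tap channel and an example.

\section{Matroids and almost affine codes}\label{prel}

Throughout, $q$ is a fixed prime power, and all constants may depend on it. We refer to~\cite{O} for matroids and to~\cite{SA} for almost affine codes.

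\subsection{Matroids}

Let $M=(E,r)$ be a matroid, with closure operator $\cl$ and connectivity function $\lambda(U)=r(U)+r(E-U)-r(E)$. We write $X+e$ for $X\cup\{e\}$. Contracted elements are kept as loops, so $M/X$ has ground set $E$ and rank function $r(X\cup Y)-r(X)$. Sets $X,Y$ are \emph{skew} if $r(X\cup Y)=r(X)+r(Y)$. A \emph{point} is a flat of rank one. Besides Ramsey's theorem, we use the following three results.

\begin{description}
\item[Growth rate theorem \cite{GKW}.] Let $\mathcal N$ be a minor-closed class which omits some simple matroid of rank two. There is an $\alpha$ such that one of the following holds. Either every $N\in\mathcal N$ has at most $\alpha r(N)^2$ points, or there is a finite field $F$ such that $\mathcal N$ contains all $F$-representable matroids and every $N\in\mathcal N$ has at most $\alpha|F|^{r(N)}$ points.
\item[Tutte's linking theorem {\cite[Section 8.5]{O}}.] Let $W,S$ be disjoint, and assume that $\lambda(U)\geqslant w$ whenever $W\subset U\subset E-S$. Then some contraction $M'$ of $M$ has the same restrictions to $W$ and to $S$ as $M$, and satisfies $r_{M'}(W)+r_{M'}(S)-r_{M'}(W\cup S)\geqslant w$.
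\item[Hales--Jewett theorem \cite{GRS}.] Given a finite field $F$, an integer $t$ and a number of colours, every colouring of an affine space over $F$ of large enough dimension has a monochromatic affine subspace of dimension $t$.
\end{description}

\begin{definition}
The matroid $M$ is \emph{$\delta$-spread} if each of its cocircuits has at least $\delta|E|$ elements.
\end{definition}

The cocircuits of $M/X$ are the cocircuits of $M$ that avoid $X$, so this property passes to contractions.

\begin{definition}
A \emph{tower} is a sequence of pairs $(X_i,W_i)$ of subsets of $E$, for $1\leqslant i\leqslant m$, with $X_i\cup W_i\subset X_{i+1}$ for $i<m$. Its \emph{layers} are the matroids $(M/X_i)|W_i$.
\end{definition}

A matroid $(E,r')$ is a \emph{quotient} of $M$ if $r-r'$ is non-decreasing, that is, if $(E,r-r')$ is a demi-matroid. Every contraction is a quotient.

\begin{lemma}\label{layers}
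Let $M'=(E,r')$ be a quotient of $M$. All but at most $r(E)-r'(E)$ layers of a tower are the same in $M$ and in $M'$.
\end{lemma}

\begin{proof}
The function $r-r'$ takes different values at $X_i$ and $X_i\cup W_i$ for at most $r(E)-r'(E)$ indices. For any other $i$, it is constant on all sets between these two.
\end{proof}

\subsection{Almost affine codes}

We take the set $A=\F_q$ as the alphabet. A code $C\subset A^E$ of length $n=|E|$ is \emph{almost affine} if $r(X)=\log_q|C_X|$ is an integer for every $X\subset E$, where $C_X$ is the projection to $X$. Then $r$ is the rank function of a matroid $M_C$, and $k=r(E)$ is the dimension of $C$.

For $c\in C$, the words of $C$ that agree with $c$ on $X$ form an almost affine code $C(X,c)$ with matroid $M_C/X$~\cite[Corollary 1]{SA}. A tower therefore describes a flag of subcodes $C(X_i,c)$. The minimum distance $d$ of $C$ is the least size of a cocircuit of $M_C$. The \emph{dual distance} $d^*$ is the least size of a circuit.

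If $X$ and $W$ are disjoint, the matroid of $C(E-X-W,c)_W$ is dual to $(M_C^*/X)|W$. The matroid of an almost affine subcode of $C$ is a quotient of $M_C$~\cite[Theorem 3]{JV2}. Two nested codes with the same matroid have the same size, and so are equal.

Let $\A$ be the class of matroids $M$ such that $M$ or $M^*$ is the matroid of an almost affine code on $A$. It is closed under duality, minors and the addition of loops.

\begin{definition}
A \emph{relabelling} applies a permutation of $A$ to each coordinate separately. A code is \emph{linearizable} if some relabelling turns it into a linear code over $\F_q$.
\end{definition}

A \emph{quasigroup} on a set $Y$ is a map $h:A^Y\to A$ which is bijective in each variable.

\begin{definition}
A code is \emph{series-linear} if it has the form
\[\{x\in A^E:\ (h_1(x_{Y_1}),\dots,h_m(x_{Y_m}))\in L_0\},\]
where $Y_1,\dots,Y_m$ partition $E$, each $h_j$ is a quasigroup on $Y_j$, and $L_0\subset\F_q^m$ is linear.
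\end{definition}

In such a code, the number of words that agree with a given one outside $U$ is $q^{|U|-\rho}$, where $\rho$ is the rank of the parity check columns of $L_0$ whose $Y_j$ meets $U$. So the code is almost affine, and its matroid does not depend on the $h_j$. Taking each $h_j$ to be the sum, we see that it is the matroid of a linear code.

\section{Flags in matroids with large cocircuits}\label{flags}

All statements in this section are about the class $\A$. They will be applied both to $M_C$ and to $M_C^*$.

\subsection{Tables}

We begin with a substitute for a generator matrix. Put $Q=(q-1)!+1$.

\begin{lemma}\label{table}
Let $M\in\A$ have basis $B$. There is a matrix $\Delta$, with rows $B$, columns $E-B$, and entries in a set of $Q$ symbols including $0$, with the following properties.
\begin{description}
\item[(T1)] $\Delta_{be}\neq0$ if and only if $B-b+e$ is a basis.
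\item[(T2)] Consider the submatrix with rows $b,b'$ and columns $e,e'$. If one of its rows is constant and non-zero, then $B-b-b'+e+e'$ is a basis if and only if the other row is not constant. The same holds for columns.
\end{description}
\end{lemma}

\begin{proof}
The transpose of $\Delta$ serves for $M^*$ and $E-B$, so we may assume that $M=M_C$ and $0\in C$. Let $\Delta_{be}(a)$ be the $e$-coordinate of the codeword which is $a$ at $b$ and $0$ on $B-b$. This map is zero if $e\in\cl(B-b)$, and is otherwise a permutation fixing $0$. This proves (T1).

If the submatrix has a zero entry, (T2) follows from (T1). Otherwise, we claim that $e,e'$ are parallel in $M/(B-b-b')$ if and only if $\Delta_{be'}\Delta_{be}^{-1}=\Delta_{b'e'}\Delta_{b'e}^{-1}$. If they are parallel, both sides are the permutation that gives $x_{e'}$ from $x_e$ on $C(B-b-b',0)$. If the two sides are equal, then two different words of this subcode agree at both $e$ and $e'$, so $e,e'$ are dependent. The claim gives (T2).
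\end{proof}

We call $\Delta$ a \emph{table} of $M$. For two rows $b\neq b'$, let $\partial(b,b')$ be the set of columns in which they differ.

\begin{lemma}\label{cons}
Let $\Delta$ be a table of $M$.
\begin{enumerate}
\item[(a)] Two columns that agree on $S\subset B$ have the same closure in $M/(B-S)$. In particular, a member of $\A$ of rank $t$ has at most $Q^t+t$ points.
\item[(b)] If $b$ and $b'$ have the same non-zero entry in some column, then $\{b,b'\}\cup\partial(b,b')$ is a cocircuit. Otherwise this set contains the cocircuit $E-\cl(B-b)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By (T1), both columns are loops of $M/(B-S)$ or neither is. If they were independent there, we could exchange them with two elements of $S$, contrary to (T2).

(b) If $e$ is such a column, (T2) shows that the set is the complement of $\cl(B-b-b'+e)$. The second statement follows from (T1).
\end{proof}

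We write $D(b,b')$ for the cocircuit given by (b). If $M$ is $\delta$-spread and $n=|E|\geqslant4/\delta$, it follows that
\begin{equation}\label{far}
|\partial(b,b')|\geqslant\delta n/2\qquad\text{for all rows }b\neq b'.
\end{equation}

\subsection{Projective layers}

\begin{lemma}\label{growth}
Let $M_1,M_2,\ldots\in\A$ be $\delta$-spread, with ranks tending to infinity. There are a finite field $F$ and a number $\alpha$ with the following properties. For every $t$, infinitely many $M_i$ have a $\PG(t-1,F)$-minor. Every minor $N$ of an $M_i$ has at most $\alpha|F|^{r(N)}$ points.
\end{lemma}

\begin{proof}
Take a table of some $M_i$ of large rank $k$. By~\eqref{far}, a random sample $T$ of $\lceil(4/\delta)\ln k\rceil$ columns distinguishes all rows with positive probability. By (T1) and (T2), two rows which are parallel in $M_i^*/(E-B-T)$ have the same zeros in $T$, and they agree on $T$ as soon as they share a non-zero entry there. So this minor of $M_i^*$ has rank $O(\ln k)$ and at least $(k-1)/Q$ points.

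Lines in $\A$ have bounded length by Lemma~\ref{cons}. By the growth rate theorem, the minors of the $M_i^*$ therefore include all matroids representable over some finite field. By duality, so do the minors of the $M_i$. Now apply the theorem to the latter class.
\end{proof}

The next lemma moves a set of small rank into the span of a projective geometry.

\begin{lemma}\label{link}
For all $t\geqslant w$ and every finite field $F$, there is a $t'$ with the following property. Let $M\in\A$ have a $\PG(t'-1,F)$-minor, and assume that $\lambda(U)\geqslant w$ whenever neither $U$ nor $E-U$ is spanning. Let $r(W)=w$. Then some contraction $M/X$ has rank $t$, has a $\PG(t-1,F)$-restriction, and satisfies $(M/X)|W=M|W$.
\end{lemma}

\begin{proof}
Let $N=(M/Y)|R$ be the minor, with $t'>2w$. Call $U\subset E$ \emph{small} if $U\cap R$ does not span $N$. Then $R-U$ spans $N$, so for every $Y'\subset Y$ we have
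\begin{equation}\label{small}
r_N(U\cap R)=\lambda_N(U\cap R)\leqslant\lambda_{M/Y'}(U).
\end{equation}
Choose a maximal $Y'\subset Y$ such that $M'=M/Y'$ satisfies
\begin{equation}\label{star}
\lambda_{M'}(U)\geqslant w\qquad\text{for all small }U\supset W.
\end{equation}
The empty set qualifies. Indeed, if one side is spanning in $M$, then $\lambda(U)$ is the rank of the other side, and both sides have rank at least $w$. Since $W$ is small, \eqref{star} gives $r_{M'}(W)=w$, so $M'|W=M|W$.

Call a small set $U\supset W$ \emph{tight} if $\lambda_{M'}(U)=w$. The set $W$ is tight. The union of two tight sets is small by~\eqref{small}, and is then tight by submodularity. Let $U$ be the largest tight set. If $y\in Y-Y'$, maximality gives a small $V\supset W$ with $\lambda_{M'/y}(V)<w$. Then $V+y$ is tight. Hence $Y-Y'\subset U$.

Since $r_{M'}(R-U)\geqslant t'>\lambda_{M'}(U)$, there is a basis $B_1$ of $M'/U$ that contains an element $b_0$ of $R$. The hyperplane $H=\cl_{M'}(U\cup(B_1-b_0))$ contains $Y$, so it meets $R$ in a proper flat of $N$. Thus $R-H$ contains an affine geometry $\AG(t'-1,F)$ of $N$.

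The set $E-U$ has rank $w+1$ in $M'/(B_1-b_0)$. Colour the elements of $R-H$ by their parallel classes in this matroid. There are at most $Q^{w+1}+w+1$ colours. For large $t'$, the Hales--Jewett theorem gives a monochromatic $S$ with $N|S\cong\AG(t,F)$. For $e\in S$, the set $B_1-b_0+e$ spans $S$ in $M'$ and is independent in $M'/U$. So $S$ is skew to $U$ in $M'$, and $M'|S=N|S$.

Let $W\subset V\subset E-S$. If $V$ is small, then $\lambda_{M'}(V)\geqslant w$ by~\eqref{star}. If not, then $\lambda_{M'}(V)\geqslant r_N(R-V)\geqslant r_N(S)>w$. By Tutte's linking theorem, some contraction of $M'$ keeps the restrictions to $W$ and $S$, and has $W\subset\cl(S)$. Contract further a set skew to $S$, so that $S$ becomes spanning. Finally contract an element of $S-\cl(W)$. This keeps the restriction to $W$, and turns $S$ into $\PG(t-1,F)$ up to loops and parallel elements.
\end{proof}

\begin{lemma}\label{clean}
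For every finite field $F$ and every $\alpha$, there is a $z$ with the following property. Let $M\in\A$ have rank $t\geqslant z$ and a $\PG(t-1,F)$-restriction $R$. Assume that every minor $N$ of $M$ has at most $\alpha|F|^{r(N)}$ points. Then there is a set $Z$ of rank at most $z$ such that $M/Z$ simplifies to a projective geometry over $F$.
\end{lemma}

\begin{proof}
Put $f=|F|$, choose $j\geqslant1$ with $f^{j-2}>\alpha$, and let $z=\max(3j+3,jQ^2)$.

Suppose that $X$ is independent, $|X|=j$ and $\cl(X)\cap R=\emptyset$. At most $j$ mutually skew lines of $R$ can have rank one in $M/X$. A maximal such family spans a flat $G$ of $R$ of rank at most $2j$, and $G$ meets every line of $R$ that has rank one in $M/X$. So every non-trivial parallel class of $(M/X)|R$ meets $G$. Each class has rank at most $j+1$ in $M$, so these classes contain at most $f^{3j+1}$ elements in total. Hence $M/X$ has at least $f^{t-1}-f^{3j+1}\geqslant f^{t-2}>\alpha f^{t-j}$ points, a contradiction.

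Now let $X$ be a maximal independent set with $\cl(X)\cap R=\emptyset$. Then $|X|<j$, and every non-loop of $M/X$ is parallel to an element of $R$.

We claim that each $x\in X$ is spanned by a flat of $R$ of rank at most $Q^2$. Take such a flat of least rank, a basis $B$ of it, and an element $e$ of it that no proper subset of $B$ spans. In a table of the restriction to this flat and $x$, the columns $x$ and $e$ have no zeros. If $|B|>Q^2$, two rows $b,b'$ agree on both columns. Then $x\in\cl(B-b-b'+e)$ by (T2), contrary to minimality.

The union $Z$ of these flats spans $X$ and lies in $R$, so it has the required property.
\end{proof}

\begin{definition}
A set $W$ is \emph{projective over $X$} if the following holds for every connected component $W'$ of $(M/X)|W$ which is not a loop. There is an $X'\supset X$ such that $(M/X')|W'=(M/X)|W'$ and $M/X'$ simplifies to a projective geometry of rank at least $6$ over a finite field.
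\end{definition}

\begin{proposition}\label{tower}
For all $\delta>0$ and $w$, there is an $m$ with the following property. If $M\in\A$ is $\delta$-spread and $(X_i,W_i)$ is a tower of length $m$ with all $|W_i|\leqslant w$, then some $W_i$ is projective over $X_i$.
\end{proposition}

\begin{proof}
Call a tower \emph{bad} if each layer is connected, loopless, of size at most $w$, and not projective. If the statement fails, then by shrinking each $W_i$ to a suitable component we obtain arbitrarily long bad towers in $\delta$-spread members of $\A$. A bad layer remains bad in any contraction of $M$ that leaves the layer unchanged. We use two such contractions.

First, let $G_i$ be a basis of $X_i$ in $M/(X_{i-1}\cup W_{i-1})$, where $X_0=W_0=\emptyset$. The union of the $G_j$ with $j>i$ is independent in $M/(X_i\cup W_i)$. So contracting all the $G_j$ changes no layer. Afterwards we may take $X_i=W_1\cup\dots\cup W_{i-1}$, and we say that the tower has \emph{no gaps}.

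Second, fix $\kappa$, and suppose that neither $U$ nor $V=E-U$ is spanning and that $\lambda(U)<\kappa$. The direct sum $(M/V)|U\oplus(M/U)|V$ is a quotient of $M$ of rank $r(E)-\lambda(U)$. By Lemma~\ref{layers}, it changes fewer than $\kappa$ layers. An unchanged layer is connected, so it lies in $U$ or in $V$. Hence $M/V$ or $M/U$ has a bad tower of length at least $(m-\kappa)/2$. Both $U$ and $V$ contain a cocircuit, so this step creates at least $\delta n$ new loops.

Alternate the two steps. The second can occur at most $1/\delta$ times. For every $\kappa$, we thus get a $\delta$-spread $M_\kappa\in\A$ which has a bad tower of length $\kappa$ with no gaps, and in which $\lambda(U)\geqslant\kappa$ whenever neither side is spanning. Its rank is at least $\kappa$.

Let $F,\alpha$ be given by Lemma~\ref{growth} for this sequence, and let $z$ be given by Lemma~\ref{clean}. Put $t=(z+1)w+z+6$ and $W=W_1\cup\dots\cup W_{z+1}$. For a suitable large $\kappa$, Lemma~\ref{link} applies to $W$ in $M_\kappa$. It gives a contraction $M_\kappa/X$ of rank $t$, with a $\PG(t-1,F)$-restriction, in which the first $z+1$ layers are unchanged. Let $Z$ be given by Lemma~\ref{clean} for $M_\kappa/X$. By Lemma~\ref{layers}, contracting $Z$ leaves one of these layers unchanged, say the $i$th. Then $X'=X\cup Z\cup X_i$ shows that $W_i$ is projective over $X_i$, a contradiction.
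\end{proof}

\subsection{A family of cocircuits}

\begin{definition}
Let $\mathcal D$ be a family of cocircuits of $M$, and let $W$ be a subset of their union. A \emph{model} for $(\mathcal D,W)$ is a pair of sets $(X,V)$ such that $W\subset V$, the set $V$ is projective over $X$, and for every $D\in\mathcal D$ the set $D$ avoids $X$ and $D\cap V$ is a cocircuit of $(M/X)|V$.
\end{definition}

\begin{proposition}\label{family}
For all $\delta>0$ and $s$, there is a $K$ with the following property. Every $\delta$-spread $M\in\A$ has an independent set $I$ with $|I|\geqslant r(E)-K$, and cocircuits $D_b$ for $b\in I$ with $D_b\cap I=\{b\}$, such that any at most $s$ of these cocircuits, together with any at most $s$ elements of their union, have a model.
\end{proposition}

The idea is to pair each row of a table with a row that looks the same on a bounded set of columns, and to use the cocircuits $D(b,b')$. Whenever the resulting family fails, we record the failure and enlarge the set of columns. Many failures would form a tower that contradicts Proposition~\ref{tower}.

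\begin{proof}
We may assume that $n\geqslant4/\delta$. Fix a basis $B$ and a table $\Delta$.

\emph{Step 1: the construction.} Each failed stage $i$ records pairs of rows $P_{i1},\dots,P_{is}$ and a set $W_i$ of at most $s$ elements. For $i<j$ and $1\leqslant\mu\leqslant s$, we also record a column $e_{ij\mu}$, if there is one, which is constant on $P_{i\mu}$ and on $P_{j\mu}$ and takes different values on these two pairs.

At a new stage, consider the rows that lie in no recorded pair. Call two such rows $b,b'$ \emph{partners} if the following conditions hold.
\begin{description}
\item[(P1)] They agree on all columns in the sets $W_i$, and on all $e_{ij\mu}$ recorded so far.
\item[(P2)] For each recorded pair $(u,u')$, either some column takes one value on $u,u'$ and a different value on $b,b'$, or
$|\partial(b,b')|\leqslant(1-\frac1{2Q})|\partial(u,u')|$.
\end{description}

We claim that a set of rows containing no two partners has size bounded in terms of $\delta$, $s$ and the number of the stage. Otherwise, by the pigeonhole principle and Ramsey's theorem, there are $N\geqslant8Q^2/\delta$ rows, all pairs of which violate (P2) for the same $(u,u')$. Choose a pair $b,b'$ of them at random. In a column where $u$ and $u'$ agree, no other value occurs twice among the $N$ rows, so $b$ and $b'$ differ with probability at most $2Q/N$. In any column, they agree with probability at least $1/Q-1/N$. By~\eqref{far}, the expectation of $|\partial(b,b')|$ is at most
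\[\Bigl(1-\frac1Q\Bigr)|\partial(u,u')|+\frac{2Qn}{N}\leqslant\Bigl(1-\frac1{2Q}\Bigr)|\partial(u,u')|.\]
So some pair satisfies (P2) for $(u,u')$, and the claim follows.

Take a maximal set $B_0$ of unrecorded rows with no two partners, and let $I$ consist of the other unrecorded rows. Each $b\in I$ has a partner $b'\in B_0$, and we put $D_b=D(b,b')$. If this family has the required models, we stop. Otherwise we record at most $s$ pairs $(b,b')$ and a set of at most $s$ elements for which no model exists, repeating pairs so as to have exactly $s$. It remains to bound the number of failed stages in terms of $\delta$ and $s$.

\emph{Step 2: a homogeneous subsequence.} Suppose that there are very many failed stages. By~\eqref{far} and the pigeonhole principle, we may pass to a subsequence in which, for each $\mu$, the ratio of any two of the numbers $|\partial(P_{i\mu})|$ exceeds $1-\frac1{2Q}$. By (P2), the column $e_{ij\mu}$ then exists for all $i<j$ and all $\mu$.

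For $i<j<l$, this column is constant on $P_{l\mu}$ by (P1). Its value there differs from its value on $P_{i\mu}$ or from its value on $P_{j\mu}$. By Ramsey's theorem for triples we may assume that, for each $\mu$, the first alternative always holds or the second always holds. Renumber the stages consecutively. Put $e_{i\mu}=e_{i,i+1,\mu}$ in the first case and $e_{i\mu}=e_{i-1,i,\mu}$ in the second, and keep only the even $i$. Then
\begin{equation}\label{absorb}
\text{$e_{i\mu}$ is constant on $P_{i\mu}$, and has a different value on $P_{l\mu}$ for all $l>i$.}
\end{equation}

Let $S_i$ list the $2s$ rows in the pairs $P_{i\mu}$, in order. Let $T_i$ list the columns $e_{i1},\dots,e_{is}$ and then the columns in $W_i$, with repetitions up to length $2s$. The $S_i$ are disjoint, and $W_i\subset S_i\cup T_i$. For $l>i$, each pair $P_{l\mu}$ agrees on $T_i$. By Ramsey's theorem for pairs, we may assume that the submatrix $\Delta[S_l,T_i]$ is the same for all $l>i$.

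We keep $m+2$ stages, numbered $0,\dots,m+1$, where $m$ is given by Proposition~\ref{tower} for $w=4s$. Write $S_{>i}=\bigcup_{l>i}S_l$, and put
\[X_i=(B-S_i-S_{>i})\cup T_0\cup\dots\cup T_{i-1},\qquad V_i=S_i\cup T_i\qquad(1\leqslant i\leqslant m).\]
This is a tower, so some $V_i$ is projective over $X_i$.

\emph{Step 3: the pair $(X_i,V_i)$ is a model for stage $i$.} Let $P_{i\mu}=(b,b')$ and $D=D(b,b')$. Since $b$ and $b'$ agree on $T_0,\dots,T_{i-1}$, the set $D$ avoids $X_i$. Hence $H=V_i-D$ is a flat of the layer $(M/X_i)|V_i$, and $b\notin H$. We must show that $H$ is a hyperplane of the layer.

For $e\in T_i$, let $e^0$ be the column in the same position of $T_0$. These columns agree on $S_{>i}$, so $e\in\cl((B-S_{>i})+e^0)$ by Lemma~\ref{cons}(a). Therefore $S_i$ spans the layer. If $D=E-\cl(B-b)$, then $H\supset S_i-b$ and we are done.

Otherwise $D=\{b,b'\}\cup\partial(b,b')$, so $H$ contains $S_i-b-b'$ and $e=e_{i\mu}$. The entry $\Delta_{be^0}$ equals the value of $e$ on $P_{i+1,\mu}$. By~\eqref{absorb}, the columns $e$ and $e^0$ therefore differ at $b$. We claim that they span $b$ in $M/(B-S_{>i}-b)$. If they vanish on $S_{>i}$, then one of them is parallel to $b$ there. If not, they have rank two there by (T2), and rank one after $b$ is contracted, by Lemma~\ref{cons}(a). This proves the claim.

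The set $X_i\cup H\cup\{b'\}$ contains $B-S_{>i}-b$, $e$ and $e^0$, so it spans $b$. Thus $H+b'$ spans the layer, and $H$ is a hyperplane. So stage $i$ did not fail, a contradiction.
\end{proof}

\section{Codes of projective geometries}\label{geom}

We now translate the word ``projective'' into statements about codes. For a vector $x$ and a set $J$ of positions, $x^J$ is obtained by setting the entries outside $J$ to zero.

\subsection{Projective geometries}

\begin{lemma}\label{sum}
Let $t\geqslant3$, and let $f:A^t\to A$ be a quasigroup with $f(x^{\{i\}})=x_i$ for all $i$. Assume that, for every two-element set $J$, the value $f(x)$ depends on $x_J$ only through $f(x^J)$. Then $f(x)=x_1\oplus\dots\oplus x_t$ for an abelian group law $\oplus$ with neutral element $0$.
\end{lemma}

\begin{proof}
Without changing $f(x)$, we may replace the two entries in $J$ by $f(x^J)$ and $0$, in either order. In particular, an entry can be moved to any position that holds a zero. Since $t\geqslant3$, the value at a word with two entries $a,a'$ and zeros elsewhere does not depend on their positions. Call it $a\oplus a'$. This operation is commutative and cancellative. Merging three entries in two ways shows that it is associative, and merging all entries gives the formula.
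\end{proof}

\begin{lemma}\label{pg}
Let $F$ be a finite field and $t\geqslant3$. Let $M_C$ be represented by vectors $v_e\in F^t$ that cover all points of $\PG(t-1,F)$. Then $F$ embeds in $\F_q$. For any embedding, $C$ can be relabelled to $\{(v_e\cdot x)_{e\in E}:x\in\F_q^t\}$, with a prescribed codeword becoming zero.
\end{lemma}

\begin{proof}
Make the prescribed word zero, and identify $C$ with $A^t$ through the coordinates at the unit vectors $u_1,\dots,u_t$. The coordinate at $v\neq0$ is a function $f_v$ with $f_v(0)=0$. Only its level sets matter, and we write $f\sim f'$ when they coincide. If $v^J\neq0$, then $v$ is parallel to $v^J$ once the $u_i$ with $i\notin J$ are contracted. Hence
\begin{equation}\label{merge}
f_v(x^J)\sim f_{v^J}(x),\quad\text{and $f_v(x)$ depends on $x_J$ only through $f_{v^J}(x)$.}
\end{equation}
After relabelling the $x_i$, Lemma~\ref{sum} applies to $f_{(1,\dots,1)}$. In this proof, $+$ on $A$ denotes the resulting group law. When $v_1=1$, we normalize $f_v$ by $f_v(a,0,\dots,0)=a$.

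Let $\beta\in F-\{0\}$, let $g(x_1,x_2)=f_{u_1+\beta u_2}(x)$, and put $\varphi_\beta(a)=g(0,a)$. Apply~\eqref{merge} to $u_1+\beta u_2+u_3$, with $J=\{1,3\}$ and with $J=\{1,2\}$. This gives $g(x_1+x_3,x_2)=g(x_1,x_2)+x_3$, so $g=x_1+\varphi_\beta(x_2)$. In the same way, $f_{u_1+\beta u_j}=x_1+\varphi_{\beta,j}(x_j)$ for $j\geqslant3$. Now apply~\eqref{merge} to $u_1+\beta u_2+\beta u_j$, with $J=\{2,j\}$ and with $J=\{1,2\}$. This gives
\[\varphi_\beta(x_2+x_j)=\varphi_\beta(x_2)+\varphi_{\beta,j}(x_j).\]
So $\varphi_{\beta,j}=\varphi_\beta$, and this map is additive. Note that $\varphi_1$ is the identity, and put $\varphi_0=0$.

Repeated use of~\eqref{merge} with $J=\{1,j\}$ gives $f_v=\sum_i\varphi_{v_i}(x_i)$ when $v_1=1$. Setting $x_1=0$ gives $f_v\sim\sum_i\varphi_{v_i}(x_i)$ when $v_1=0$.

The vectors $u_2+\gamma u_3$ and $\beta u_2+\beta\gamma u_3$ are parallel. Comparing their zero sets gives $\varphi_{\beta\gamma}=\varphi_\beta\varphi_\gamma$. The word $(-\varphi_\beta(a),a,-\varphi_\gamma(a),0,\dots,0)$ vanishes at $u_1+\beta u_2$ and at $\gamma u_2+u_3$, and therefore at their sum. This gives $\varphi_{\beta+\gamma}=\varphi_\beta+\varphi_\gamma$. So $A$ is a vector space over $F$. It has $q$ elements, so $F$ embeds in $\F_q$ and $A\cong\F_q$ as an $F$-space.
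\end{proof}

\subsection{Duals of projective geometries}

Let $Z$ be a circuit of $M_C$. In $C_Z$, each coordinate is a quasigroup function of the others. A \emph{move} on a pair $\{y,y'\}\subset Z$ passes from one word of $C_Z$ to another that agrees with it outside this pair. Two disjoint pairs \emph{commute} if, whenever a move on each is given at the same word, making both changes gives a word of $C_Z$. A non-empty set $Y\subset Z$ is a \emph{block} if there is a quasigroup $h$ on $Y$ such that membership of $x$ in $C_Z$ depends on $x_Y$ only through $h(x_Y)$.

\begin{lemma}\label{block}
If every pair in $Y$ commutes with every pair in $Z-Y$, then $Y$ is a block. If moreover $Y\neq Z$, the level sets of $h$ are the classes of $A^Y$ under moves within $Y$.
\end{lemma}

\begin{proof}
If $Y=Z$, let $h$ be one coordinate minus the function that gives it from the others. Otherwise put $\Gamma_v=\{u\in A^Y:(u,v)\in C_Z\}$ for $v\in A^{Z-Y}$. This set has $q^{|Y|-1}$ elements. It is connected by moves, since we can correct one coordinate at a time at the expense of a fixed one. If $(u,v)$ and $(u,v')$ differ by a move, commutation therefore gives $\Gamma_v=\Gamma_{v'}$. The set $\{v:u\in\Gamma_v\}$ is connected by moves as well, so any two of the $\Gamma_v$ that meet are equal. They cover $A^Y$, and so they are the level sets of a quasigroup.
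\end{proof}

\begin{lemma}\label{pgdual}
Let $F$ be a finite field and $t\geqslant6$. Let $M_C^*$ be represented by vectors $p_y\in F^t$ that cover all points of $\PG(t-1,F)$. Let $Y_j$ be its parallel classes, and let $p_j$ be a vector of $Y_j$. Then $F$ embeds in $\F_q$, and for any embedding there are quasigroups $h_j$ such that
\[C=\Bigl\{x\in A^E:\ \sum_jh_j(x_{Y_j})\,p_j=0\Bigr\}.\]
\end{lemma}

\begin{proof}
Assume that $0\in C$. The circuits of $M_C$ are the sets $Z_\ell=\{y:\ell(p_y)\neq0\}$, for the non-zero linear forms $\ell$ on $F^t$. A word lies in $C$ if and only if its restriction to each $Z_\ell$ lies in $C_{Z_\ell}$.

\emph{Step 1: every union of classes in $Z_\ell$ is a block.} Scale the vectors in $Z_\ell$ so that $\ell(p_y)=1$. They become points of an affine space of dimension at least five. Let $\{y,y'\}$ and $\{z,z'\}$ be pairs in $Z_\ell$ with no point in common.

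Suppose first that their affine spans are disjoint. Then some form $\ell'$ is $1$ on the first pair and $0$ on the second. Let $D$ consist of $y$, $y'$ and, if $p_y\neq p_{y'}$, an element parallel to $p_y-p_{y'}$. Define $D'$ likewise from $z,z'$. These are cocircuits of $M_C$. The moves on $\{y,y'\}$ at a codeword $c$ are given by the $q$ words of $C(E-D,c)$, both for $Z_\ell$ and for $Z_{\ell'}$. So they depend only on the restriction of $c$ to $Z_{\ell'}$. A move on $\{z,z'\}$ is obtained by changing $c$ within $D'$, and $D'$ avoids $Z_{\ell'}$. So the pairs commute.

In general, choose $u\in Z_\ell$ outside the affine span of the four points, and $u'\in Z_\ell$ outside the span of these five. A move on $\{y,y'\}$ is a move on $\{y,u\}$ followed by a move on $\{u,y'\}$. A move on $\{z,z'\}$ factors through $u'$ in the same way. Each of the first two pairs commutes with each of the last two, by the case already treated. So the original pairs commute, and Lemma~\ref{block} applies.

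\emph{Step 2: reduction to classes of size one.} The level sets of the block $Y_j$ are the sets $C(E-Y_j,c)_{Y_j}$, since these lie in level sets and have the same size. So they do not depend on $\ell$. Pick $y_j\in Y_j$, and normalize the block function by $h_j(x^{\{y_j\}})=x_{y_j}$. Then $x\in C$ if and only if $C$ contains the word obtained by putting $h_j(x_{Y_j})$ at $y_j$ and zeros elsewhere in $Y_j$. Loops of $M_C^*$ are unconstrained coordinates. After shortening, we may thus assume that $M_C^*$ is simple.

\emph{Step 3: a group structure.} Every pair in $Z_\ell$ is now a block. By Lemma~\ref{sum}, the code $C_{Z_\ell}$ is the zero set of
\[\xi_\ell(x)=\sum_{y\in Z_\ell}\psi_{\ell,y}(x_y),\]
where the $\psi_{\ell,y}$ are bijections from $A$ to an abelian group that send $0$ to $0$.

Let $y\in Z_\ell\cap Z_{\ell'}$. Choose $y'\neq y$ such that both forms vanish on a third point of the line through $y$ and $y'$. As in Step 1, the two circuits have the same moves on $\{y,y'\}$. So $\psi_{\ell,y}(a)+\psi_{\ell,y'}(a')$ and $\psi_{\ell',y}(a)+\psi_{\ell',y'}(a')$ have the same level sets. Setting $a=0$ and $a'=0$ in turn shows that $\psi_{\ell',y}\psi_{\ell,y}^{-1}$ is additive. Hence $A^E$ has a group structure for which every $\xi_\ell$ is a homomorphism.

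\emph{Step 4: the syndromes.} Let $\ell_1,\dots,\ell_i$ be independent, and let $U$ be the union of their circuits. The map $(\xi_{\ell_1},\dots,\xi_{\ell_i})$ is onto, because each of these circuits has an element that lies in none of the others. Its kernel contains $\{x:x_U\in C_U\}$, which has index $q^{|U|-r(U)}=q^i$. So these two subgroups are equal, and they lie in the kernel of $\xi_\ell$ for every $\ell$ in the span of $\ell_1,\dots,\ell_i$.

Thus $\{(\xi_\ell(x))_\ell:x\in A^E\}$ is an almost affine code whose matroid is represented by the forms $\ell$. By Lemma~\ref{pg}, after relabelling its coordinates we have $\xi_\ell(x)=\ell(\xi(x))$ for a map $\xi:A^E\to\F_q^t$ with $\xi^{-1}(0)=C$.

As $x_y$ varies, $\xi_\ell$ is constant if $\ell(p_y)=0$ and runs through all values otherwise. So $\xi$ runs through a line with direction $p_y$. The mixed second difference of $\xi$ in $x_y$ and $x_{y'}$ lies in $\F_qp_y\cap\F_qp_{y'}=0$. Therefore $\xi(x)=\sum_y\theta_y(x_y)p_y$ for some bijections $\theta_y$.
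\end{proof}

\section{Linear subcodes and overcodes}\label{main}

\subsection{From local to global linearity}

The \emph{code} of a map $g:A^I\to A^J$ is $\{(x,g(x)):x\in A^I\}$. A \emph{section} of $g$ is obtained by fixing some inputs and discarding some outputs.

\begin{lemma}\label{glue}
Let $g=(g_e)_{e\in J}:A^I\to A^J$ satisfy $g(0)=0$. Let $G$ be a bipartite graph on $I\cup J$ whose components have diameter at most $d_0$. Assume that $g_e$ is bijective in $x_b$ if $be$ is an edge, and independent of $x_b$ otherwise. Put $s_0=3(d_0+1)q!$, and assume that the following sections have linearizable codes:
\begin{enumerate}
\item[(i)] those with at most $s_0$ inputs and $s_0$ outputs, the other inputs being fixed at $0$;
\item[(ii)] all those with three inputs and one output.
\end{enumerate}
Then the code of $g$ is linearizable.
\end{lemma}

\begin{proof}
We may assume that $G$ is connected. Fix a root and a tree of shortest paths from it. We only use relabellings that fix $0$. Each of the $(q-1)!$ relabellings of the root extends uniquely to a relabelling for which $g_e(x^{\{b\}})=x_b$ on every tree edge $be$. Call these relabellings \emph{normal}.

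We claim that, in some normal relabelling, every $g_e$ is linear on the words supported on any two inputs. If not, choose for each normal relabelling an output and at most two adjacent inputs that witness this. Join all these vertices to the root along the tree. The resulting subtree has at most $s_0$ vertices, so by (i) the corresponding section is linear in some relabelling. By scaling along the subtree, we can make all its edge coefficients equal to $1$. The relabelling is then the restriction of a normal one, which contradicts the choice of its witness.

Use the relabelling given by the claim, and write $g_e(x^{\{b\}})=\beta_bx_b$. We prove that $g_e(x)=\sum_b\beta_bx_b$ by induction on the number of neighbours $b$ of $e$ with $x_b\neq0$. If there are at least three, vary three of them to obtain a section $f(a_1,a_2,a_3)$. By induction, $f=\gamma+\sum_i\beta_ia_i$ whenever some $a_i$ is zero, where $\gamma=f(0,0,0)$.

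By (ii), there are bijections $\theta,\theta_i$ with $\theta(f-\gamma)=\sum_i\theta_i(a_i)$, and we may take them to fix $0$. The known values of $f$ show that $\theta_i(a)=\theta(\beta_ia)$, and then that $\theta$ is additive. Hence $f=\gamma+\sum_i\beta_ia_i$ everywhere.
\end{proof}

For the rest of this section, let $d_0=\lfloor4/\delta\rfloor$, let $s_0$ be as in the lemma, and let $K=K(q,\delta)$ be the constant of Proposition~\ref{family} for $s=5s_0^2$.

The diameter condition will hold for the following reason. Suppose that each vertex on one side of $G$ carries a subset of $E$ of size at least $\delta n$, and that two such vertices whose sets meet have a common neighbour. A shortest path with more than $4/\delta$ edges would give more than $1/\delta$ disjoint sets, which is impossible.

\subsection{Large minimum distance}

\begin{theorem}\label{primal}
Let $q$ be a prime power and $\delta>0$. Every almost affine code $C$ on $q$ symbols, of length $n$, dimension $k$ and minimum distance at least $\delta n$, is a disjoint union of linearizable subcodes of a common dimension at least $k-K(q,\delta)$.
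\end{theorem}

\begin{proof}
Apply Proposition~\ref{family} to $M_C$. For $b\in I$, $a\in A$ and $c\in C$, the code $C(E-D_b,c)$ has $q$ words, and exactly one of them has the value $a$ at $b$. Call it $\tau_{b,a}(c)$. It agrees with $c$ on $I-b$, and $\tau_{b,a}\tau_{b,a'}=\tau_{b,a}$.

Let $S\subset I$, and let $(X,V)$ be a model for the cocircuits $D_b$ with $b\in S$ and for a set $W\supset S$. Fix $c\in C$. The code $C'=C(X,c)_V$ is the product of its projections to the components $V'$ of its matroid. For a component which is not a loop, take $X'$ as in the definition of a projective set. Then $C(X',c)_{V'}$ is contained in $C'_{V'}$ and has the same matroid, so these codes are equal. By Lemma~\ref{pg}, we can therefore relabel $C'$ to make it linear.

For $b\in S$, let $v_b$ be the word of $C'$ that has support $D_b\cap V$ and value $1$ at $b$. It exists and is unique because $D_b\cap V$ is a cocircuit. Since $D_b$ avoids $X$, the map $\tau_{b,a}$ preserves $C(X,c)$. It changes only coordinates in $D_b$, so on $V$ it acts by
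\begin{equation}\label{transl}
x\longmapsto x+(a-x_b)v_b.
\end{equation}

Taking $S=\{b,b'\}$, and letting $W$ contain any given coordinate of $D_b\cup D_{b'}$, we see that $\tau_{b,a}$ and $\tau_{b',a'}$ commute for $b\neq b'$. It follows that the sets
\[L(c)=\Bigl\{\Bigl(\prod_{b\in I}\tau_{b,x_b}\Bigr)(c):\ x\in A^I\Bigr\}\]
partition $C$, and that each is the code of a map $g:A^I\to A^{E-I}$.

Relabel so that $c=0$, and join each $b\in I$ to the elements of $D_b-b$. The function $g_e$ is bijective in $x_b$ on these edges and independent of $x_b$ otherwise. The sets $D_b$ give the diameter condition. By~\eqref{transl}, every section with at most $s_0$ inputs and $s_0$ outputs is affine after relabelling, whatever the values of the fixed inputs. By Lemma~\ref{glue}, the code $L(c)$ is linearizable. Its dimension is $|I|\geqslant k-K$.
\end{proof}

\begin{corollary}
Let $q$ be a prime power and $\delta>0$. Among codes of length $n$ and minimum distance at least $\delta n$ on $q$ symbols, the largest dimension of an almost affine code exceeds that of a linear code by at most $K(q,\delta)$. In particular, the two classes have the same asymptotic rate function on $0<\delta\leqslant1$.
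\end{corollary}

\subsection{Large dual distance}

Almost affine codes need not have dual codes, so the next theorem is not a formal consequence of Theorem~\ref{primal}. Series-linear codes appear in it because replacing each coordinate by a quasigroup of a bounded number of new coordinates keeps the dual distance linear.

\begin{theorem}\label{dual}
Let $q$ be a prime power and $\delta>0$. Every almost affine code $C$ on $q$ symbols, of length $n$, dimension $k$ and dual distance at least $\delta n$, is contained in a series-linear code of dimension at most $k+K(q,\delta)$.
\end{theorem}

\begin{proof}
Assume that $0\in C$, and apply Proposition~\ref{family} to $M_C^*$. We get a set $I$ with $|I|\geqslant n-k-K$, and circuits $Z_e$ of $M_C$, for $e\in I$, with $Z_e\cap I=\{e\}$. Say that $x\in A^E$ \emph{passes check $e$} if $x_{Z_e}\in C_{Z_e}$. The words that pass all checks form a code $C^+\supset C$ with $q^{n-|I|}$ words. We show that $C^+$ is series-linear.

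\emph{Step 1: the local form of the checks.} Let $S\subset I$ and $W\subset\bigcup_{e\in S}Z_e$ have at most $s$ elements each. We claim that $W$ has a partition into parts $Y_j$, with vectors $p_j\in\F_q^S$, for which the following holds. For every $c\in C$ there are quasigroups $h_j$, vanishing at $c$, such that a word $x$ which agrees with $c$ outside $W$ passes check $e\in S$ if and only if
\begin{equation}\label{local}
\sum_jh_j(x_{Y_j})\,p_j(e)=0.
\end{equation}
Moreover, $p_j(e)\neq0$ if $Y_j\subset Z_e$, and otherwise $p_j(e)=0$ and $Y_j$ avoids $Z_e$.

To see this, take a model $(X,V)$. Each $Z_e\cap V$ lies in one component $V'$ of $(M_C^*/X)|V$. Let $X'$ be as in the definition of a projective set. The nested codes $C'=C(E-X-V',c)_{V'}$ and $C(E-X'-V',c)_{V'}$ have the same matroid, so they are equal. By Lemma~\ref{pgdual} applied to $C_{E-X'}$, the code $C'$ is given by a vector equation of the kind described there, with vectors that do not depend on $c$.

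The circuit $Z_e\cap V$ of $M_{C'}$ is the support in $V'$ of a linear form. Applying this form to the vector equation gives an equation like~\eqref{local}, which holds on $C'$. Since $Z_e$ avoids $X$, the words of $C'$, completed by $c$, also pass check $e$. Each of these two conditions has $q^{|Z_e\cap V|-1}$ solutions on $Z_e\cap V$, and this is also the size of $C'_{Z_e\cap V}$. So the conditions are equivalent. Fixing the coordinates in $V-W$ proves the claim.

\emph{Step 2: classes of coordinates.} For $y\neq y'$, write $y\approx y'$ if they lie in the same circuits $Z_e$, there is at least one such circuit, and all these circuits have the same moves on $\{y,y'\}$ at the word $0$. By~\eqref{local}, two checks $e,e'$ that involve both $y$ and $y'$ have the same moves at $c$ if and only if the vectors of $y$ and $y'$ are proportional in the entries $e,e'$. This condition does not depend on $c$. Applying~\eqref{local} to three coordinates shows that $\approx$, together with equality, is an equivalence relation.

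If $y$ and $y'$ are inequivalent and each lies in some $Z_e$, then two suitable checks in $S$ force their vectors to be non-proportional. They then lie in different parts. By the choice of $s$, we can \emph{separate} in this way all inequivalent pairs among $2s_0$ coordinates, while keeping $s_0$ given checks.

\emph{Step 3: one coordinate from each class.} Distinct elements of $I$ are inequivalent, so there is a set $E_0\supset I$ of representatives of the classes. Set the coordinates outside $E_0$ to zero. Solving check $e$ for $x_e$ then defines a map $g:A^{E_0-I}\to A^I$ with $g(0)=0$.

Join each $e\in I$ to the elements of $(Z_e\cap E_0)-e$. Each $Z_e$ is a union of classes, so the sets $Z_e$ give the diameter condition. Once the coordinates of a section are separated, the equations~\eqref{local} are linear in the relabelled variables $h_j(x_y)$. With $c=0$, this gives condition (i) of Lemma~\ref{glue}. It also gives (ii), since every word of $C_{Z_e}$ extends to some $c\in C$. Hence the code of $g$ is linearizable.

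\emph{Step 4: the classes are blocks.} Let $Y\subset Z_e$ be a class. Take a pair in $Y$ and a pair in $Z_e-Y$, and separate the first from the second. Then~\eqref{local} is a sum of a function of the first pair and a function of the second, so the pairs commute. By Lemma~\ref{block}, the set $Y$ is a block of $Z_e$. Normalize its quasigroup $h_Y$ by $h_Y(x^{\{y\}})=x_y$, where $y$ is the representative of $Y$.

This function does not depend on $e$. Indeed, if $Y$ lies in two of the circuits, then it is independent, so every word on $Y$ extends to some $c\in C$. By Step 2, the two circuits have the same moves within $Y$ at $c$, and hence the same level sets. For a coordinate that lies in no $Z_e$, let $h_Y$ be the identity.

Replacing $x_Y$ by $h_Y(x_Y)$ at the representative and zeros elsewhere affects no check. Hence $x\in C^+$ if and only if $(h_Y(x_Y))_Y$ lies in the code of $g$. Absorbing into the $h_Y$ the relabelling that makes this code linear, we conclude that $C^+$ is series-linear.
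\end{proof}

\begin{remark}\label{weights}
Let $d_j$ be the least size of a set $U$ with $r(E)-r(E-U)\geqslant j$. This is the $j$th generalized Hamming weight of $M=M_C$, and $d_j^*$ is defined likewise with $M=M_C^*$. The two theorems remain true under the weaker hypotheses $d_j\geqslant\delta n$ and $d_j^*\geqslant\delta n$, with the constant $K(q,\delta/j)+j$.

To see this, let $U$ be the union of the cocircuits of $M$ of size less than $\delta n/j$. Then $r(E)-r(E-U)<j$, since otherwise at most $j$ of these cocircuits would contradict the hypothesis. A basis $X$ of $M/(E-U)$ meets all of them, so $M/X$ is $(\delta/j)$-spread. Now apply Theorem~\ref{primal} to the codes $C(X,c)$, or Theorem~\ref{dual} to $C_{E-X}\times A^X$.
\end{remark}

\section{Two-party wire-tap channel of type II}\label{tap}

\subsection{Comparison with linear schemes}

The scheme of~\cite{JV2} is built from an almost affine code $C$ and a basis $B$ of $M_C$, and it sends a message indexed by $E-B$. For a linear code it includes the coset scheme of~\cite{OW}. Suppose that the intruder knows the message symbols in $X\subset E-B$ and taps the positions in $Y\subset E$. Write $\nu(Y)=|Y|-r(Y)$. By~\cite[Lemma 5 and Theorem 4]{JV2}, the number of further $q$-ary symbols of information that the intruder gains is
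\[\rho_X(Y)=\nu(Y)-\nu(Y\cap(B\cup X)).\]
The profile of this demi-matroid is $\sigma_j=\min\{|Y|:\rho_X(Y)\geqslant j\}$, with $\min\emptyset=\infty$. For $X=\emptyset$, the first value $\sigma_1$ is the dual distance $d^*$. So the scheme reveals nothing to fewer than $\delta n$ taps exactly when $d^*\geqslant\delta n$.

\begin{theorem}\label{wiretap}
Let $q$ be a prime power, $\delta>0$ and $K=K(q,\delta)$. Let $C$ be an almost affine code of length $n$ on $q$ symbols with $d^*\geqslant\delta n$, and let $B$ be a basis of $M_C$. There are a linear code $L\subset\F_q^E$ and a basis $B'\supset B$ of $M_L$, with $|B'-B|\leqslant K$, whose scheme has a leakage $\rho'$ satisfying
\[\rho_X(Y)-2K\ \leqslant\ \rho'_{X-B'}(Y)\ \leqslant\ \rho_X(Y)\]
for all $X\subset E-B$ and all $Y\subset E$. In particular, the corresponding profiles satisfy $\sigma_j\leqslant\sigma_j'\leqslant\sigma_{j+2K}$ for all $X$ and $j$.
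\end{theorem}

\begin{proof}
Let $C^+$ be given by Theorem~\ref{dual}, and let $L$ be a linear code with the same matroid. Denote its rank and nullity functions by $r'$ and $\nu'$. Since $C\subset C^+$, the function $\varepsilon=r'-r=\nu-\nu'$ is non-decreasing, with values between $0$ and $K$. So $B$ is independent in $M_L$, and it extends to a basis $B'$ by at most $K$ elements. Put $Y_1=Y\cap(B\cup X)$ and $Y_2=Y\cap(B'\cup X)$. Then
\[\rho_X(Y)-\rho'_{X-B'}(Y)=\bigl(\varepsilon(Y)-\varepsilon(Y_1)\bigr)+\bigl(\nu'(Y_2)-\nu'(Y_1)\bigr),\]
and both terms lie between $0$ and $K$.
\end{proof}

By Remark~\ref{weights}, the same conclusion holds, with a constant that also depends on $j$, for schemes that leak fewer than $j$ symbols to fewer than $\delta n$ taps.

\subsection{An example}

Let $q=9$, and let $C_0$ be the almost affine code of length $9$ and dimension $3$ whose matroid is the non-Pappus matroid~\cite{SA,JV2}. This matroid is representable over no field. The code has minimum distance $6$ and dual distance $3$.

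Take the product of $m$ copies of $C_0$, and repeat each coordinate $u$ times. The resulting code has length $n=9mu$ and minimum distance $6u=\frac{2}{3m}n$. The $m$ factors are the layers of a tower. By Lemma~\ref{layers}, an almost affine subcode of codimension less than $m$ keeps one of these layers. Its matroid then has a non-Pappus minor, so the subcode is not linearizable. Hence any constant in Theorem~\ref{primal} satisfies
\[K(9,\delta)\geqslant\lfloor2/(3\delta)\rfloor.\]

Instead of repeating each coordinate, we can write it as a sum of $u$ new coordinates. This gives an almost affine code of length $9mu$ and dual distance $3u$. By Lemma~\ref{layers} again, an overcode of it whose dimension is larger by less than $m$ is not series-linear. Hence any constant in Theorem~\ref{dual} is at least $\lfloor1/(3\delta)\rfloor$.

Since $m$ and $u$ are arbitrary, no lower bound of order $o(n)$ on the distance can replace $\delta n$ in either theorem when $q=9$. Finally, take the first construction with $m=1$, and form its product with an asymptotically good family of linear codes of length $u$. This gives asymptotically good almost affine codes whose matroids are representable over no field. So the passage to a subcode is necessary even when both the rate and the relative distance are bounded away from zero.

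\begin{thebibliography}{99}

\bibitem{AS} Abbe, E., Spirkl, S.: Entropic matroids and their representation. arXiv:1909.12175 (2019)

\bibitem{DHKMU} Davies, J., Hatzel, M., Knauer, K., McCarty, R., Ueckerdt, T.: Girth in GF($q$)-representable matroids. arXiv:2504.21797 (2025)

\bibitem{GGW} Geelen, J., Gerards, B., Whittle, G.: The highly connected matroids in minor-closed classes. Ann. Comb., 19, 107--123 (2015)

\bibitem{GKW} Geelen, J., Kung, J.P.S., Whittle, G.: Growth rates of minor-closed classes of matroids. J. Combin. Theory Ser. B, 99, 420--427 (2009)

\bibitem{GN1} Geelen, J., Nelson, P.: On minor-closed classes of matroids with exponential growth rate. arXiv:1110.6668 (2011)

\bibitem{GN2} Geelen, J., Nelson, P.: The structure of matroids with a spanning clique or projective geometry. arXiv:1602.05132 (2016)

\bibitem{GRS} Graham, R.L., Rothschild, B.L., Spencer, J.H.: Ramsey Theory, 2nd edition. Wiley, New York (1990)

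\bibitem{JV1} Johnsen, T., Verdure, H.: Generalized Hamming weights for almost affine codes. IEEE Trans. Inform. Theory, 63, 1941--1953 (2017)

\bibitem{JV2} Johnsen, T., Verdure, H.: Flags of almost affine codes. arXiv:1704.02819 (2017)

\bibitem{KK4} Kalantari, M.H., Khazaei, S.: Four-entropic matroids are quaternary. arXiv:2608.20553 (2026)

\bibitem{KK5} Kalantari, M.H., Khazaei, S.: Five-entropic matroids are quinary. arXiv:2611.11970 (2026)

\bibitem{LMVC} Luo, Y., Mitrpant, C., Han Vinck, A.J., Chen, K.: Some new characters on the wire-tap channel of type II. IEEE Trans. Inform. Theory, 51, 1222--1227 (2005)

\bibitem{Ma} Mat\'u\v{s}, F.: Matroid representations by partitions. Discrete Math., 203, 169--194 (1999)

\bibitem{NZ} Nelson, P., van Zwam, S.H.M.: On the existence of asymptotically good linear codes in minor-closed classes. arXiv:1404.7771 (2014)

\bibitem{O} Oxley, J.G.: Matroid Theory, 2nd edition. Oxford University Press, New York (2011)

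\bibitem{OW} Ozarow, L.H., Wyner, A.D.: Wire-tap channel II. Advances in Cryptology (Paris, 1984), Lecture Notes in Comput. Sci., 209, 33--50, Springer, Berlin (1985)

\bibitem{SA} Simonis, J., Ashikhmin, A.: Almost affine codes. Des. Codes Cryptogr., 14, 179--197 (1998)

\bibitem{W} Wei, V.K.: Generalized Hamming weights for linear codes. IEEE Trans. Inform. Theory, 37, 1412--1418 (1991)

\end{thebibliography}
\end{document}
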